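# Blow-ups of Principal Eigenportfolios in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal eigenportfolio divides the top eigenvector of a sample correlation matrix by the sample volatilities, and then by the sum of the resulting entries. We ask how often that sum is nearly zero. For independent, identically distributed, nonsingular Gaussian returns on $N\ge2$ stocks and $T\ge3$ days, gross leverage exceeds $x$ with probability asymptotic to $Q/x$, where $Q>0$, and the portfolio has no expected return. We find the logarithmic order of $Q$ in large Gaussian factor models with independent residuals. With one factor, positive betas, and $N$ proportional to $T$, we have $\log Q\sim-\frac T2\log N$. With several factors and $\log N=o(T)$, under a nondegeneracy condition that holds generically, we have $\log Q=-\mathcal IT+o(T)$, where $\mathcal I$ is the value of a finite-dimensional variational problem. When $\mathcal I>0$, the residual kurtosis of a backtest over $m$ independent windows has a phase transition at $T\sim\frac34\log m/\mathcal I$. We also treat the hierarchical tensor eigenportfolio. With eleven sectors it is long only for every data set whose sector factors have pairwise correlations of at least $0.1903$, and this fails at $0.1896$. On a fixed window with large, statistically identical sectors it is long only with probability tending to one, while in a multifactor model the limiting leverage of the ordinary eigenportfolio still has infinite mean.

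**Key words.** eigenportfolios, leverage, large deviations, Perron–Frobenius theory, tensor decompositions

**MSC codes.** 62H25, 60F10, 91G10, 15A69

## 1. Introduction.

The principal eigenportfolio is a standard statistical proxy for the market (Avellaneda and Lee (2010)). Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022), hereafter AHPP, prove that in a model with one diverging spike its weights approach the market betas divided by the variances. They compare this "vanilla" portfolio with two sector-based versions, one from hierarchical principal component analysis (HPCA) and one from a hierarchical tensor.

Their backtests show something that a convergence theorem does not address. With windows of 20 to 40 days, the residuals from regressing on the market have excess kurtosis between 13 and 445 for the vanilla portfolio, and up to 1573 for HPCA. For the tensor portfolio it stays below 27 (AHPP, Table 3). They also trace the portfolios' excess returns to brief episodes of shorting.

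All three constructions divide by a normalizing constant, which AHPP assume to be positive. When the eigenvector has entries of both signs, this constant can be arbitrarily small and the portfolio arbitrarily leveraged. We call this a *blow-up*. In this paper we ask how often a principal eigenportfolio blows up, and how long the window must be for a backtest not to notice.

### 1.1. Background.

Linear normalization is a familiar cause of infinite moments. Examples are the limited information maximum likelihood estimator (Mariano and Sawa (1972); Hillier (1990)) and the estimated tangency portfolio (Okhrin and Schmid (2006)). Partovi (2013) finds infinitely leveraged portfolios among the nonleading population eigenvectors of a single-index model. The qualitative part of our Theorem 2.1 is of this kind. Our main concern is the constant in the tail.

High-dimensional theory for spike models mostly describes typical samples. Wang and Fan (2017) treat diverging spikes, Morales-Jimenez et al. (2021) and Zhou and Yin (2026) give fluctuation theory for correlation matrices, and Bernstein et al. (2026) decompose the eigenvector error when $T$ is fixed. The closest result on rare samples is the large deviation principle of Biroli and Guionnet (2020) for the overlap of the top eigenvector with a spike. It concerns a rank-one spike of bounded strength in a Wigner or Wishart matrix, without standardization. It does not give the probability that a linear functional of the eigenvector is exponentially small, which is needed here. Related exchanges of sample eigenvectors are called subspace swaps in signal processing (Thomas, Scharf, and Tufts (1995)).

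Boyle et al. (2018) study which stocks are shorted by the vanilla portfolio. Tarazaga, Raydan, and Hurman (2001) extend the Perron–Frobenius theorem to certain matrices with negative entries. HPCA is developed in Kakushadze (2015) and Avellaneda (2020). The hierarchical tensor is due to AHPP, who leave its robustness as an empirical finding to be quantified. We know of no earlier theory for it.

### 1.2. Contributions of this paper.

We first prove a finite-sample Cauchy tail estimate for the leverage under Gaussian returns (Theorem 2.1). The main result, Theorem 2.2, identifies the exponential order of this tail in nondegenerate Gaussian multifactor models, uniformly over all large leverage levels. In the one-factor model with $N$ proportional to $T$, blow-ups are superexponentially rare (Theorem 2.4), so a second factor changes their order. Theorem 2.5 converts the exponent into the growth rate of the residual kurtosis in a backtest with independent windows.

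For the tensor portfolio with $M\ge8$ sectors, we locate the level of sector correlation that guarantees positive weights, to within $O(M^{-3})$ and with no distributional assumption (Theorem 3.1). For statistically identical sectors we then separate the tensor from the other two constructions (Theorem 3.2). We also show that in the one-factor model it is mostly an inverse-volatility portfolio (Proposition 3.3).

Section 2 concerns leverage and backtests, and section 3 the tensor. Section 4 collects conclusions and limitations. The longer proofs are in Appendices A–C.

## 2. Eigenportfolios and their leverage.

Let $r(1),\dots,r(T)\in\mathbb R^N$ be the returns in the estimation window, and put $n=T-1$. The centered return path of stock $i$ is orthogonal to the constants. In an orthonormal basis of that hyperplane it is a vector $X_i\in\mathbb R^n$, which we take as row $i$ of a matrix $X$. The sample volatilities, standardized returns, and sample correlations are

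$$h_i=\|X_i\|/\sqrt n,\qquad R_i=X_i/\|X_i\|,\qquad \widehat\rho_{ij}=\langle R_i,R_j\rangle .$$

If the returns are i.i.d. $\mathcal N(\mu,\Sigma)$, the columns of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. A star denotes transposition, matrix norms are operator norms, and $C$ is a positive constant that may change from line to line.

### 2.1. Construction and tail behavior.

A unit vector $U\in\mathbb R^N$ determines weights $\pi$, a normalizing constant $c$, and a gross leverage $L$:

$$\pi_i=\frac{U_i}{c\,h_i},\qquad c=\sum_i\frac{U_i}{h_i},\qquad L=\sum_i|\pi_i| . \tag{1}$$

We set $L=\infty$ if $c=0$. The short positions total $(L-1)/2$. The vanilla eigenportfolio takes $U$ to be a top eigenvector of $\widehat\rho$.

Suppose the stocks are divided into $M\ge2$ sectors, and write $i\in k$ when stock $i$ is in sector $k$. Let $f_k$ be a unit top eigenvector of $\sum_{i\in k}R_iR_i^*$, oriented so that $\sum_{i\in k}\langle R_i,f_k\rangle/h_i>0$. This is the standardized return of the sector's own eigenportfolio. The HPCA matrix agrees with $\widehat\rho$ within sectors, and its entry for $i\in k$ and $j\in\ell\ne k$ is $\langle R_i,f_k\rangle\langle f_k,f_\ell\rangle\langle f_\ell,R_j\rangle$. The HPCA eigenportfolio uses its top eigenvector in (1). In both constructions we choose $U$ as a measurable function of $\widehat\rho$ alone.

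**Theorem 2.1.** *Let $N\ge2$ and $T\ge3$, and let the returns be i.i.d. $\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Put $\gamma=(\|\Sigma\|\|\Sigma^{-1}\|)^{1/2}$ and $\Lambda=(1+\gamma)Nn$. For each of the vanilla and HPCA eigenportfolios there is a constant $Q\in(0,\infty)$ such that*

$$e^{-3\Lambda/x}\,\frac Qx\le\mathbb P(L>x)\le e^{3\Lambda/x}\,\frac Qx,\qquad x\ge2. \tag{2}$$

*The positive and negative parts of the out-of-sample return $\pi^*r(T+1)$ both have infinite expectation.*

*Proof.* Let $\mathcal A$ be the event that $U$ has entries of both signs. Outside $\mathcal A$ we have $L=1$. The event has positive probability, since it contains a neighborhood of any data set with $R_i=\pm R_1$ in which both signs occur. On $\mathcal A$ define

$$Z=\log\frac{\sum_iU_i^+/h_i}{\sum_iU_i^-/h_i},\qquad\text{so that}\qquad L=\coth(|Z|/2).$$

Split $\mathcal A$ according to the set $D=\{i:U_i<0\}$, and let $P_D$ be the coordinate projection onto $D$. For real $s$ consider the linear map

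$$X\mapsto e^{-\gamma|s|}e^{sP_D}X .$$

It preserves $\widehat\rho$, and hence $U$ and $D$, and it adds $s$ to $Z$. Its Jacobian is at least $e^{-\Lambda|s|}$. It does not decrease the Gaussian density, because

$$\|\Sigma^{-1/2}e^{sP_D}\Sigma^{1/2}\|=\|\exp(s\Sigma^{-1/2}P_D\Sigma^{1/2})\|\le e^{\gamma|s|}.$$

Summing over $D$, the measure $\zeta(E)=\mathbb P(\mathcal A,\,Z\in E)$ satisfies

$$\zeta(E+s)\ge e^{-\Lambda|s|}\zeta(E).$$

Integrating in $s$ shows that $\zeta$ is absolutely continuous. The functions $z\mapsto\zeta([z,z+\varepsilon])/\varepsilon$ are positive and have $\Lambda$-Lipschitz logarithms. Letting $\varepsilon\to0$ gives a density $\varphi$ with the same two properties.

Now $L>x$ means $|Z|<z_x=\log\frac{x+1}{x-1}$. For $x\ge2$ we have $2\le xz_x\le\min(2.2,\,2e^{1/x})$, which gives (2) with $Q=4\varphi(0)$.

Given the window, $\pi^*r(T+1)/L$ is Gaussian with bounded mean and with variance bounded above and away from zero. Each part of $\pi^*r(T+1)$ therefore has conditional mean at least $L/C$, and $\mathbb EL=\infty$. ∎

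Treating $x\le\Lambda$ and $x\ge\Lambda$ separately in (2) gives, for $y\ge1$,

$$Q\le\sup_{x\ge y}x\,\mathbb P(L>x)\le e^6\Lambda\,\mathbb P\big(L>\min(y,\Lambda)\big). \tag{3}$$

*Remark* 2.1. The lower bound of order $1/x$ does not need normality. Under the Gaussian law, $L$ is independent of the pair formed by the sample mean and $\operatorname{tr}X^*\Sigma^{-1}X$. So the bound survives restriction to a bounded set of data. It thus holds whenever the window has a continuous positive joint density.

### 2.2. The frequency of blow-ups in a spike model.

We now let the market grow.

**Condition 2.1.** *The returns are*

$$r_i(t)=\mu_i+\beta_i^*F(t)+\omega_i\epsilon_i(t), \tag{4}$$

*where $F(t)\in\mathbb R^K$ with $K$ fixed, and*

1. *the coordinates of the $F(t)$ and the $\epsilon_i(t)$ are independent standard Gaussians;*
2. *the $(\mu_i,\beta_i,\omega_i)$ lie in a fixed compact subset of $\mathbb R\times\mathbb R^K\times(0,\infty)$;*
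3. *the empirical distribution of the $(\beta_i,\omega_i)$ converges weakly to a law $\nu(db,dw)$ with $\int bb^*d\nu$ positive definite;*
4. *$N,T\to\infty$ with $\log N=o(T)$.*

The case $K=1$ with $N/T\to\eta\in(0,\infty)$ is the spike model of AHPP with independent Gaussian residuals.

For a positive semidefinite $K\times K$ matrix $S$, which stands for the realized covariance of the factors, put

$$B(S)=\int\frac{bb^*}{b^*Sb+w^2}\,d\nu,\qquad g(S)=\int\frac{b}{b^*Sb+w^2}\,d\nu .$$

Let $\mathcal Z$ be the set of positive definite $S$ for which $SB(S)$ has a top eigenvector $a$ with $g(S)^*a=0$. Define

$$\mathcal I=\inf_{S\in\mathcal Z}J(S),\qquad J(S)=\tfrac12\big(\operatorname{tr}S-\log\det S-K\big). \tag{5}$$

The set $\mathcal Z$ is closed in the positive definite cone, and $J$ has compact sublevel sets. So the infimum is attained if $\mathcal Z$ is nonempty, and $\mathcal I>0$ exactly when the identity matrix is not in $\mathcal Z$. Every $S$ for which the top eigenvalue is multiple belongs to $\mathcal Z$.

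We call $\nu$ *nondegenerate* if some minimizer $S$ in (5) has one of two properties. Either the top eigenvalue of $SB(S)$ is multiple, or it is simple and $g^*a$, with $a$ chosen continuously, takes both signs in every neighborhood of $S$.

**Theorem 2.2.** *Assume Condition 2.1 with $K\ge2$, and let $x_T\to\infty$. Then $\mathcal I<\infty$, and the vanilla eigenportfolio satisfies*

$$e^{-CT}\le x\,\mathbb P(L>x)\le e^{-\mathcal IT+o(T)}$$

*for large $T$, uniformly in $x\ge x_T$. If $\nu$ is nondegenerate, then, with the same uniformity,*

$$\mathbb P(L>x)=\frac1x\,e^{-\mathcal IT+o(T)}, \tag{6}$$

*and in particular $\log Q=-\mathcal IT+o(T)$.*

*Proof.* See Appendix A. ∎

*Remark* 2.2 (main idea of Theorem 2.2). The residuals are too numerous to matter on the exponential scale, so a blow-up requires the realized factor covariance to approach $\mathcal Z$. That alone does not make $c$ small enough, since $x$ may be exponentially large. We therefore move the factor covariance along a path on which the finite-sample $c$ must vanish exactly. Near a multiple eigenvalue the path is a small loop that returns the eigenvector with the opposite sign, an effect known from molecular physics (Herzberg and Longuet-Higgins (1963)).

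The next proposition shows that nondegeneracy is generic, and evaluates $\mathcal I$ for a market with one style factor.

**Proposition 2.3.** *Let $\nu$ be as in Condition 2.1, with $K\ge2$.*

1. *Rescale the stocks by $(b,w)\mapsto(b,w)/(1+v^*b)$, which changes no correlation. The resulting law is nondegenerate for almost every sufficiently small $v\in\mathbb R^K$.*
2. *If $b^*b'\ge\varrho\|b\|\|b'\|>0$ for all loadings $b,b'$ in the support of $\nu$, then $\mathcal I\ge-\frac12\log(1-\varrho^2)$.*
3. *Suppose that $w$ is constant and $b=(\sqrt p,\pm\sqrt q)$ with equal probabilities, where $p>q>0$. Then $\nu$ is nondegenerate and*

$$\mathcal I=\log\frac{p+q}{2\sqrt{pq}} . \tag{7}$$

*Proof.* The rescaling leaves $B$ unchanged and replaces $g$ by $g+Bv$. Cover the set where the top eigenvalue is simple by countably many open sets on which $a$ is smooth. The gradient of $(g+Bv)^*a$ in $v$ is $Ba\ne0$. By parametric transversality (Guillemin and Pollack (1974)), zero is a regular value of $S\mapsto(g+Bv)^*a$ for almost every $v$. This proves part 1.

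For part 2, write $\sigma=(b^*Sb+w^2)^{1/2}$. The top eigenfunctions of the kernel $b^*Sb'/(\sigma\sigma')$ on $L^2(\nu)$ are the functions $b^*a/\sigma$. If the kernel is strictly positive they have constant sign, and then $g(S)^*a\ne0$. So for $S\in\mathcal Z$ there are unit vectors $e,e'$ with $e^*e'\ge\varrho$ and $e^*Se'\le0$.

Let $s_\pm$ be the Rayleigh quotients of $S$ at the orthogonal vectors $e\pm e'$. Then $s_-/s_+\ge(1+\varrho)/(1-\varrho)$, and Hadamard's inequality gives

$$2J(S)\ge s_++s_--\log(s_+s_-)-2\ge\log\frac{(s_++s_-)^2}{4s_+s_-}\ge-\log(1-\varrho^2).$$

In part 3 we have $\varrho=(p-q)/(p+q)$, so (7) is a lower bound. It is attained at $S=\operatorname{diag}(2q,2p)/(p+q)$, where $SB(S)$ is a multiple of the identity. ∎

In (7), $p/q$ is the limiting ratio of the two largest population eigenvalues, and the exponent does not depend on the size of the market. With only one factor, the size of the market does matter.

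**Theorem 2.4.** *Assume Condition 2.1 with $K=1$, with the $\beta_i$ bounded below by a positive constant, and with $N/T\to\eta\in(0,\infty)$. Then the vanilla eigenportfolio satisfies*

$$\log Q=-\big(\tfrac12+o(1)\big)\,T\log N .$$

*Proof.* See Appendix B. ∎

### 2.3. Regression onto market returns.

Consider $m$ independent blocks, each consisting of a $T$-day window and one trading day. Let $y_j$ be the return of the vanilla eigenportfolio on trading day $j$. Regress the $y_j$ by least squares on a constant and the first factor, which plays the role of the market. With residuals $e_j$, the sample kurtosis is

$$\kappa=m\sum_je_j^4\Big/\Big(\sum_je_j^2\Big)^2\in[1,m].$$

**Theorem 2.5.** *Assume Condition 2.1 with $K\ge2$, $\nu$ nondegenerate, and $\mathcal I>0$. If $\mathcal IT/\log m\to\tau\in(0,\infty)$, then in probability*

$$\frac{\log\kappa}{\log m}\to\begin{cases}1,&\tau\le1/2,\\ 3-4\tau,&1/2\le\tau\le3/4,\\ 0,&\tau\ge3/4.\end{cases}$$

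*Proof.* Note that $N$ and $T$ are $m^{o(1)}$. Let $L_j$ be the leverage in block $j$, and let $p\in\{2,4\}$. We first show that, in probability,

$$\sum_jL_j^p=m^{\max(1,\;p(1-\tau))+o(1)}. \tag{8}$$

For the lower bound, each $L_j$ is at least $1$. If $0<\varepsilon<1-\tau$, then (6) gives $m\,\mathbb P(L>m^{1-\tau-\varepsilon})\to\infty$, so some $L_j$ exceeds that level with probability tending to one.

For the upper bound put $z=m^{\max(1-\tau,0)+\varepsilon}$. Then $m\,\mathbb P(L>z)\to0$, and integrating (6) over $[T,z]$ gives

$$m\,\mathbb E\min(L,z)^p\le mT^p+m^{1-\tau+o(1)}z^{p-1}.$$

Markov's inequality and $\varepsilon\to0$ complete the proof of (8).

Now write $e=(I-H)y$, where $H$ is the regression projection. With probability tending to one, $|H_{jk}|\le C\log m/m$ and $|y_j|\le L_j\log m$ for all $j,k$. Hence $\sum e_j^p\le m^{o(1)}\sum L_j^p$.

Conversely, condition on all windows and all factors. The $y_j$ are then independent Gaussians with standard deviations at least $L_j/(C\sqrt N)$. When $H_{jj}\le1/2$, the residual $e_j$ is Gaussian with at least half that standard deviation, so

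$$\mathbb P\big(|e_j|\le\delta L_j/\sqrt N\big)\le C\delta .$$

By Markov's inequality, with probability at least $1-2C\delta$ the indices at which this event occurs carry at most half of $\sum L_j^p$. Taking $\delta=1/\log m$ gives $\sum e_j^p\ge m^{-o(1)}\sum L_j^p$.

Thus (8) also holds for the residuals, and the exponent of $\kappa$ is $1+\max(1,4-4\tau)-2\max(1,2-2\tau)$. ∎

Similar transitions occur for sums of random exponentials (Ben Arous, Bogachev, and Molchanov (2005)). Here, for $1/2<\tau<3/4$, the residual variance is $m^{o(1)}$ while the kurtosis is a power of $m$.

For a sense of scale, take $m=680$, about the number of ten-day rebalancings in AHPP, and $p/q=3$ in (7). The threshold $\frac34\log m/\mathcal I$ is then 34 days. This is an illustration and not a calibration, since it ignores the $o(T)$ term.

## 3. Portfolios from the hierarchical tensor.

The tensor of AHPP has a time series in each position $(i,k)$. For a stock $i\in\ell$, that series is $R_i$ if $k=\ell$ and $f_\ell$ otherwise, up to a common scale. The tensor eigenportfolio is (1) with $U$ the leading vector, in the stock mode, of the multilinear singular value decomposition (De Lathauwer, De Moor, and Vandewalle (2000)). Equivalently, $U$ is the top eigenvector of the Gram matrix $\Gamma$ of the stock slices. With $\theta_{k\ell}=\langle f_k,f_\ell\rangle$, its entries for $i\in\ell$ and $j\in k$ are

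$$\Gamma_{ij}=\begin{cases}\langle R_i,R_j\rangle+M-1,&k=\ell,\\ \langle R_i,f_k\rangle+\langle f_\ell,R_j\rangle+(M-2)\theta_{k\ell},&k\ne\ell.\end{cases} \tag{9}$$

*Remark* 3.1. Under Gaussian returns this portfolio also has no mean. Rescaling a whole sector leaves $\Gamma$ unchanged. So the proof of Theorem 2.1 applies on the event that $U$ has a constant sign in each sector and both signs occur, and this event has positive probability. The difference lies in which samples can cause a blow-up.

### 3.1. A threshold for positive weights.

Let $\theta=\min_{k\ne\ell}\theta_{k\ell}$. If $(M-2)\theta>2$, then all entries of $\Gamma$ are positive and the Perron–Frobenius theorem gives positive weights. The true threshold is lower. Put

$$\psi(\alpha)=\frac{\alpha}{\sqrt{2(\alpha^2-1)}},\qquad\alpha>1 .$$

This function is convex and decreasing, with $\psi(\sqrt2)=1$ and $\psi(\alpha)=2^{-1/2}+O(\alpha^{-2})$.

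**Theorem 3.1.** *Let $M\ge8$. For any returns, sector sizes, and window length for which the $f_k$ are defined, the inequality*

$$(M-2)\,\theta>1+\psi(M-3) \tag{10}$$

*implies that the tensor eigenportfolio is unique and has strictly positive weights. Conversely, every $\theta$ with $0<(M-2)\theta<1+2^{-1/2}$ is attained by a data set whose tensor eigenportfolio has a short position.*

For $M=11$ the threshold therefore lies between $0.1896$ and $0.1903$. Nothing is assumed about individual stocks, and the sector eigenportfolios may themselves be arbitrarily leveraged.

*Proof.* Assume (10). We first show that for $t\ge0$ every nonnegative eigenvector $u$ of $\Gamma+t\mathbf 1\mathbf 1^*$ is strictly positive. Let $\lambda$ be its eigenvalue, normalize $\sum u_i=1$, and put

$$a_k=\sum_{j\in k}u_j,\qquad y_k=\sum_{j\in k}u_jR_j,\qquad\bar f=\sum_ka_kf_k,\qquad p_k=\langle f_k,\bar f\rangle\in[0,1].$$

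Then $\|y_k\|\le a_k$. For $i\in\ell$, (9) gives

$$\lambda u_i=\alpha_\ell+\Big\langle R_i,\;y_\ell+\sum_{k\ne\ell}a_kf_k\Big\rangle, \tag{11}$$

where

$$\alpha_\ell=t+(M-1)a_\ell+\sum_{k\ne\ell}\big((M-2)a_k\theta_{k\ell}+\langle f_\ell,y_k\rangle\big)\ge(M-2)p_\ell-1 .$$

The inner product in (11) lies in $[-1,1]$. We claim that for $k\ne\ell$ with $a_k>0$,

$$(M-2)\theta_{k\ell}+\frac{\langle f_\ell,y_k\rangle}{a_k}>\frac{1+p_k}2. \tag{12}$$

Let $p_0=(1+\sqrt2)/(M-2)$, which is less than $\sqrt2-1$ because $M\ge8$. If $\theta_{k\ell}>2^{-1/2}$ or $p_k\le p_0$, then (12) follows from $\|y_k\|\le a_k$ and (10).

In the remaining case $\alpha_k\ge\sqrt2$. Let $N_k$ be the size of sector $k$. Averaging $(\lambda u_j-\alpha_k)^2\le1$ over $j\in k$, and writing $z=\lambda a_k/N_k$, gives the Kantorovich bound

$$\frac{\lambda^2}{N_k}\sum_{j\in k}u_j^2\le2\alpha_kz-(\alpha_k^2-1)\le\frac{\alpha_k^2}{\alpha_k^2-1}\,z^2 .$$

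Let $d_1\ge d_2$ be the two largest eigenvalues of $\sum_{j\in k}R_jR_j^*$, whose trace is $N_k$. Since $f_k$ is a top eigenvector and $\theta_{k\ell}^2\le1/2$,

$$\sum_{j\in k}\langle f_\ell,R_j\rangle^2\le d_1\theta_{k\ell}^2+d_2(1-\theta_{k\ell}^2)\le N_k/2 .$$

The Cauchy–Schwarz inequality now gives $|\langle f_\ell,y_k\rangle|\le a_k\psi((M-2)p_k-1)$. The function

$$p\mapsto\psi((M-2)p-1)+(1+p)/2$$

is convex on $[p_0,1]$ and is at most $1+\psi(M-3)$ at both endpoints. With (10), this proves (12).

Summing (12) with weights $a_k$, and using $M-2>1$ for the term $k=\ell$, we obtain

$$\alpha_\ell-a_\ell>\sum_ka_k\frac{1+p_k}2=\frac{1+\|\bar f\|^2}2\ge\|\bar f\|\ge\Big\|\sum_{k\ne\ell}a_kf_k\Big\| .$$

The last step uses $\theta\ge0$. By (11), $\lambda u_i>0$, and so $u_i>0$.

Let $\mathcal T$ be the set of $t\ge0$ for which $\Gamma+t\mathbf 1\mathbf 1^*$ has a nonnegative top eigenvector. It is closed and contains all large $t$. For $t\in\mathcal T$ that eigenvector is strictly positive. Its eigenvalue is simple, since a larger eigenspace would contain a nonzero vector on the boundary of the positive orthant. Hence $\mathcal T$ is also open in $[0,\infty)$, and $0\in\mathcal T$. This proves the first assertion.

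For the converse, take unit vectors $f,f'$ in a plane with $\langle f,f'\rangle=\theta$. Take orthonormal vectors $R_\pm$ in that plane with $R_++R_-=-\sqrt2f'$. Assign standardized returns as follows.

- Sector 1 has $P$ copies of $R_+$, $P$ copies of $R_-$, and one copy of $f$.
- Sector 2 has $-f$, the mirror image of $-f$ in the line through $f'$, and three copies of $f'$.
- Each other sector has one copy of $f'$.

Give the copies of $f$ and $f'$ sufficiently small volatilities, chosen so that $c\ne0$. Then $f_1=f$ and $f_k=f'$ for $k\ge2$.

The block of $\Gamma$ belonging to the copies of $R_\pm$ has top eigenvalue $(2M-1)P$, a constant top eigenvector, and second eigenvalue $P$. The rest of $\Gamma$ has norm $O(\sqrt P)$. So, as $P\to\infty$, $U$ is within $o(1)$ of the positive unit vector that is constant on this block and zero elsewhere. For the stock with $R_i=-f$,

$$\frac{(\Gamma U)_i}{\sqrt{2P}}\to-1-2^{-1/2}+(M-2)\theta<0 .$$

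Thus $U$ has entries of both signs. ∎

### 3.2. Short windows and large sectors.

Factors that cut across sectors, as style factors do, affect the three constructions differently. To see this we hold the window fixed.

**Theorem 3.2.** *Fix $K\ge2$, $T\ge K+1$, and $M\ge5$. Assume items 1–3 of Condition 2.1, with the $(\beta_i,\omega_i)$ drawn independently from $\nu$ in every sector, and assume $g(0)\ne0$. Let all sector sizes tend to infinity. Then the tensor eigenportfolio is long only with probability tending to one. The leverages of the vanilla and HPCA eigenportfolios converge in probability to the same finite random variable $L_\infty$, and*

$$\liminf_{x\to\infty}x\,\mathbb P(L_\infty>x)>0 .$$

*Proof.* See Appendix C. ∎

The assumption $g(0)\ne0$ holds, for example, when the loadings on the first factor are positive.

### 3.3. The tensor weights in the spike model.

AHPP compare the tensor weights with $\beta_i/\sigma_i^2$, on the working assumption that their vanilla limit extends to the tensor. The limit is in fact different.

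**Proposition 3.3.** *Assume Condition 2.1 with $K=1$ and the $\beta_i$ bounded below by a positive constant. Let there be a fixed number $M$ of sectors of equal size, each with limiting law $\nu$. Put $\sigma_i^2=\beta_i^2+\omega_i^2$, and let $\pi^0$ be the portfolio with*

$$\pi_i^0\propto\frac{M-1}{\sigma_i}+\frac{\beta_i}{\sigma_i^2}.$$

*Then the tensor weights satisfy $\max_i|\pi_i/\pi_i^0-1|\to0$ in probability.*

*Proof.* Let $\rho_i=\beta_i/\sigma_i$, and let $V$ be the standardized factor path. Since $\log N=o(T)$, a union bound shows that, in probability and uniformly in $i\ne j$,

$$h_i-\sigma_i\to0,\qquad\langle R_i,V\rangle-\rho_i\to0,\qquad\langle R_i,R_j\rangle-\rho_i\rho_j\to0 .$$

Hence the average of $R_iR_i^*$ over a sector has second eigenvalue $o(1)$, and its top eigenvalue is attained at $V$ up to $o(1)$. With the orientation rule, this gives $\|f_k-V\|\to0$.

For $i\in\ell$, let $z_i\in\mathbb R^M$ have $\rho_i$ in position $\ell$ and ones elsewhere. By (9), $\Gamma_{ij}=z_i^*z_j+o(1)$ uniformly for $i\ne j$, and all entries are bounded.

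The matrix $N^{-1}\sum z_iz_i^*$ converges to a matrix with positive entries that is invariant under permutations of the sectors. Its top eigenvalue is therefore simple, with eigenvector $\mathbf 1$. So $U$ is within $o(1)$ of the unit vector with entries proportional to $z_i^*\mathbf 1=M-1+\rho_i$. Substituting this into the eigenvalue equation, whose eigenvalue is of order $N$, shows that the error is $o(N^{-1/2})$ uniformly over the entries. ∎

Since $\beta_i<\sigma_i$, more than $10/11$ of the limiting portfolio for eleven sectors is invested in inverse-volatility weights, which do not use the betas.

## 4. Summary and conclusions.

Under Gaussian returns the principal eigenportfolio has a Cauchy tail, so the population alpha and kurtosis of its backtest do not exist. Whether a backtest reveals this depends on the constant $Q$. That constant is $N^{-T/2+o(T)}$ in the proportional one-factor model and $e^{-\mathcal IT+o(T)}$ in nondegenerate multifactor models. In the latter, when $\mathcal I>0$, a window of $\frac34\log m/\mathcal I$ days separates polynomially growing kurtosis from kurtosis $m^{o(1)}$.

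The tensor portfolio can hold a short position only when two sector factors are weakly or negatively correlated. For large identical sectors this protects it from style factors. In the one-factor model the cost is that its weights largely ignore the betas.

The exponents are proved for Gaussian returns with independent residuals, and Theorem 2.5 does not cover overlapping windows. We have not determined the prefactors, or the exact exponent for degenerate $\nu$, and Theorem 3.1 leaves a gap of order $M^{-3}$ in $\theta$. The results supply a mechanism for the pattern in AHPP's Table 3, but we have not tested it on their data.

## Appendix A. Proof of Theorem 2.2.

Write $X=\beta F+\omega\mathcal E$. Here $\beta$ has rows $\beta_i^*$, $\omega$ is diagonal, and $F\in\mathbb R^{K\times n}$ and $\mathcal E\in\mathbb R^{N\times n}$ are independent standard Gaussian matrices. Put

$$\widehat S=FF^*/n,\qquad\sigma_i(S)=(\beta_i^*S\beta_i+\omega_i^2)^{1/2}.$$

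Let $Y(S)$ be the matrix with rows $\beta_i^*/(\sqrt N\sigma_i(S))$, so that $Y(S)^*Y(S)\to B(S)$. We use two standard bounds:

$$\mathbb P(h_i<s\mid F)\le(Cs)^n,\qquad\mathbb P\big(\|\mathcal E\|>\sqrt N+\sqrt n+s\big)\le e^{-s^2/2}. \tag{13}$$

The first is the maximum of the density times the volume of a ball. The second is in Davidson and Szarek (2001).

**Lemma A.1.** *Consider a deterministic sequence of pairs $(F,\mathcal E)$, with $N,n\to\infty$, for which $\widehat S\to S$ with $S$ positive definite, $\|\mathcal E\|=o(\sqrt{Nn})$, $\min_ih_i$ is bounded away from zero, and*

$$N^{-1}\sum_i\big(h_i^{-1}-\sigma_i(S)^{-1}\big)^2\to0 .$$

*With $Y=Y(S)$, we have $\|\widehat\rho/N-YSY^*\|\to0$. Every subsequence has a further subsequence along which*

$$\|U-Ya\|\to0,\qquad c/\sqrt N\to g(S)^*a,$$

*where $a$ is a top eigenvector of $SB(S)$ with $a^*B(S)a=1$.*

*Proof.* The hypotheses give $\|\operatorname{diag}(h)^{-1}X/\sqrt{Nn}-YF/\sqrt n\|\to0$, which implies the first assertion. So the top eigenvalue $\lambda_N$ of $\widehat\rho/N$ tends to the top eigenvalue $\lambda>0$ of $SB(S)$.

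The vectors $a_N=SY^*U/\lambda_N$ are bounded, and the eigenvalue equation gives $U=Ya_N+o(1)$. Multiplying by $SY^*$ shows that any limit point $a$ satisfies $SB(S)a=\lambda a$. Taking norms gives $a^*B(S)a=1$. Taking the inner product with $(N^{-1/2}h_i^{-1})_i$ gives the limit of $c/\sqrt N$. ∎

*The upper bound.* We have $\Lambda=O(N^{3/2}n)=e^{o(n)}$. By (3), it suffices to show that

$$\mathbb P(L>x_T)\le e^{-\iota n+o(n)}$$

for every $\iota\in(0,\mathcal I)$ and every $x_T\to\infty$. If $\mathcal I=0$ there is nothing further to prove.

The set $\mathcal K=\{J\le\iota\}$ is compact and disjoint from $\mathcal Z$. The rate function of $\widehat S$ in Cramér's theorem is $J$ (Dembo and Zeitouni (1998)), so $\mathbb P(\widehat S\notin\mathcal K)\le e^{-\iota n+o(n)}$. By (13) and $\log N=o(n)$, we may fix $s>0$ such that $\mathbb P(\min_ih_i<s)$ satisfies the same bound.

Let $E_\delta$ be the event that

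$$\widehat S\in\mathcal K,\quad\min_ih_i\ge s,\quad\|\mathcal E\|\le\delta\sqrt{Nn},\quad\#\{i:|h_i-\sigma_i(\widehat S)|>\delta\}\le\delta N .$$

Given $F$, the $h_i$ are independent, are $C/\sqrt n$-Lipschitz in $\mathcal E$, and have second moments $\sigma_i(\widehat S)^2$. By Gaussian concentration, for large $n$ the last requirement fails with probability at most $2^N(2e^{-\delta^2n/C})^{\delta N}$. The third fails with probability at most $e^{-\delta^2Nn/8}$. Since $N\to\infty$, we get $\mathbb P(E_\delta^c)\le e^{-\iota n+o(n)}$ for each fixed $\delta$.

For some $\delta$, the leverage is bounded on $E_\delta$, uniformly for large $n$. Otherwise we could select outcomes with $\delta\to0$, $n\to\infty$, $L\to\infty$, and $\widehat S\to S\in\mathcal K$. These satisfy the hypotheses of Lemma A.1. Since $\sum|U_i|/h_i\le\sqrt N/s$, they have $c/\sqrt N\to0$. Hence $S\in\mathcal Z$, a contradiction. The upper bound follows.

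*The lower bound.* Consider a smooth path $(S_t)_{0\le t\le1}$ of positive definite matrices along which the top eigenvalue of $S_tB(S_t)$ is simple. Let $a_t$ be a continuous top eigenvector with $a_t^*B(S_t)a_t=1$. Call the path *reversing* if either

- $g(S_0)^*a_0$ and $g(S_1)^*a_1$ have strictly opposite signs, or
- $S_1=S_0$ and $a_1=-a_0$.

By the intermediate value theorem, every reversing path meets $\mathcal Z$.

**Lemma A.2.** *For every reversing path,*

$$\inf_{x\ge1}x\,\mathbb P(L>x)\ge\exp\big(-n\max_tJ(S_t)+o(n)\big).$$

*Proof.* Put $X_t=\beta S_t^{1/2}G+\omega\mathcal E$, where $G$ is a standard Gaussian $K\times n$ matrix independent of $\mathcal E$. Let $\Omega$ be the event that each of

$$\|GG^*/n-I\|,\qquad\frac{\|\mathcal E\|}{\sqrt{Nn}},\qquad\max_i\Big|\frac{\|\mathcal E_i\|^2}n-1\Big|,\qquad\max_i\frac{\|G\mathcal E_i\|}n$$

is at most $\delta_n$. Since $\log N=o(n)$, we can take $\delta_n\to0$ slowly enough that $\mathbb P(\Omega)\to1$.

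On $\Omega$, the sample volatilities of $X_t$ are $\sigma_i(S_t)+o(1)$, uniformly in $i$ and $t$. Lemma A.1 therefore applies along every sequence of outcomes in $\Omega$ and every convergent sequence of times. Uniformly on $\Omega\times[0,1]$, it gives three facts for large $n$:

- the top spectral gap of $\widehat\rho_t$ is at least $N/C$;
- the top eigenvector can be signed so that $U_t=Y(S_t)a_t+o(1)$, and it is then smooth in $t$;
- $c_t/\sqrt N=g(S_t)^*a_t+o(1)$.

For a path of the first kind, $c_0$ and $c_1$ have opposite signs. For a path of the second kind, $X_1=X_0$ and $U_1=-U_0$, so $c_1=-c_0$. In both cases $c_t$ has a zero.

The derivatives in $t$ of the $h_i$ and $R_i$ are bounded on $\Omega$. Thus $\|\partial_t\widehat\rho_t\|\le CN$, and the gap gives $\|\partial_tU_t\|\le C$ and $|\partial_tc_t|\le C\sqrt N$. Also $\sum_i|U_i|/h_i\ge1/C$. So the set of $t$ with $L(X_t)>x$ has length at least $1/(Cx\sqrt N)$, and

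$$\int_0^1\mathbb P\big(L(X_t)>x,\ \Omega\big)\,dt\ge\frac1{Cx\sqrt N}.$$

The density of the law of $F$ with respect to the law of $S_t^{1/2}G$, evaluated at $S_t^{1/2}G$, is

$$\exp\Big(\tfrac n2\log\det S_t-\tfrac12\operatorname{tr}\big((S_t-I)GG^*\big)\Big).$$

On $\Omega$ this is $e^{-nJ(S_t)+o(n)}$, uniformly in $t$. Hence

$$\mathbb P(L>x)\ge e^{-nJ(S_t)+o(n)}\,\mathbb P\big(L(X_t)>x,\ \Omega\big).$$

Integrating in $t$ proves the lemma. ∎

**Lemma A.3.** *If $K\ge2$, a reversing path exists. If $S$ is positive definite and the top eigenvalue of $SB(S)$ is multiple, every neighborhood of $S$ contains a reversing path.*

*Proof.* Let $u_t$ be a smooth half circle of unit vectors, so that $u_1=-u_0$. With $B_0=B(0)$, take the loop

$$S_t=\varepsilon B_0^{-1/2}(I+u_tu_t^*)B_0^{-1/2}.$$

As $\varepsilon\to0$, the matrix $S_tB(S_t)/\varepsilon$ converges uniformly to one with a simple top eigenvalue and eigenvector $B_0^{-1/2}u_t$. So the loop is reversing for small $\varepsilon$.

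For the second assertion, the change of variables $b\mapsto S^{1/2}b$ reduces us to $S=I$. Put $\xi=b/(\|b\|^2+w^2)^{1/2}$, so that $\|\xi\|<1$ and $B=B(I)=\int\xi\xi^*d\nu$. Let $P$ be the projection onto the top eigenspace of $B$, and let $\lambda$ be the eigenvalue. For symmetric $E=PEP$ and $S'=I+\varepsilon E$,

$$S'^{1/2}B(S')S'^{1/2}=B+\varepsilon\Big(\lambda E-\int(\xi^*E\xi)\,\xi\xi^*d\nu\Big)+O(\varepsilon^2).$$

Let $\mathcal L(E)$ be the compression of the first-order term to the range of $P$. We have $\lambda\operatorname{tr}E^2=\int\|E\xi\|^2d\nu$. So for $E\ne0$,

$$\operatorname{tr}\big(E\mathcal L(E)\big)=\int\big(\|E\xi\|^2-(\xi^*E\xi)^2\big)d\nu\ge\int(1-\|\xi\|^2)\|E\xi\|^2d\nu>0 .$$

Thus $\mathcal L$ is invertible. Take the half circle $u_t$ in the range of $P$, and put $S_t=I+\varepsilon\mathcal L^{-1}(u_tu_t^*)$. This is a closed loop. By first-order perturbation theory, its top eigenvalue is simple for small $\varepsilon$, with eigenvector proportional to $u_t+O(\varepsilon)$. So it is reversing. ∎

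The first part of Lemma A.3 gives $\mathcal I<\infty$, and with Lemma A.2 it gives the lower bound $e^{-CT}$.

If $\nu$ is nondegenerate, every neighborhood of some minimizer contains a reversing path. For a multiple eigenvalue this is Lemma A.3. For a simple one, take a short segment joining points at which $g^*a$ has opposite signs. Lemma A.2 and the continuity of $J$ then give (6). ∎

## Appendix B. Proof of Theorem 2.4.

*The upper bound.* Let $\phi=F^*/\sqrt n\in\mathbb R^n$, and fix $0<\delta<1/16$. Call stock $i$ *regular* if $h_i\ge N^{-\delta}$. Consider the event that at most $1/\delta$ stocks are not regular and

$$N^{-1/2+8\delta}\le\|\phi\|\le N^\delta,\qquad\|\mathcal E\|\le N^\delta\sqrt n,\qquad\min_ih_i\ge N^{-1/2}.$$

By (13) and conditional independence, the probability that at least $j=\lfloor1/\delta\rfloor+1$ stocks are not regular is at most $N^j(CN^{-\delta})^{nj}$. The other requirements are handled by (13) and its analogue for $\phi$. Altogether the event fails with probability at most $N^{-n(1/2-8\delta+o(1))}$.

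On this event $h_i\le CN^\delta$ for all $i$. Put $\tilde\beta_i=\beta_i/h_i$ for regular stocks and $\tilde\beta_i=0$ otherwise. The matrix $R$ with rows $R_i$ can be written as $\tilde\beta\phi^*+W$, where

$$\|W\|\le CN^{2\delta}+\delta^{-1/2},\qquad\|\tilde\beta\|\|\phi\|\ge N^{7\delta}/C .$$

Let $V$ be its top right singular vector. From $\|RV\|\ge\|\tilde\beta\|\|\phi\|-\|W\|$ we get $\langle\phi,V\rangle\ge\|\phi\|/2$ for large $N$, after a choice of sign.

The entries $U_i$ are proportional to $\langle R_i,V\rangle$. Separating the factor part of the regular stocks, their residual part, and the remaining stocks gives

$$\sum_i\frac{\langle R_i,V\rangle}{h_i}\ge\frac{N^{1/2+6\delta}}C-CN^{1/2+3\delta}-\frac{N^{1/2}}\delta\ge N^{1/2}.$$

On the other hand, $\sum_i|\langle R_i,V\rangle|/h_i\le N^{3/2}$. So $L\le N$ on the event. Since $N\le\Lambda=N^{O(1)}$, (3) gives $Q\le N^{-n(1/2-8\delta+o(1))}$. Now let $\delta\to0$.

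*The lower bound.* Let $\mathbb P_0$ be the law of $X$ with $\beta$ set to zero. Since $\Sigma-\omega^2$ is positive semidefinite,

$$\frac{d\mathbb P}{d\mathbb P_0}\ge\Big(\frac{\det\omega^2}{\det\Sigma}\Big)^{n/2}=\Big(1+\sum_i\beta_i^2/\omega_i^2\Big)^{-n/2}\ge(CN)^{-n/2}. \tag{14}$$

Under $\mathbb P_0$, the variables $\widehat\rho,h_1,\dots,h_N$ are independent. The top eigenvalue $\lambda$ of $\widehat\rho$ is almost surely simple, because the discriminant of its nonzero spectrum is a nonzero rational function of $X$. Changing the signs of rows preserves $\mathbb P_0$. So the law of $L$ is unchanged if we replace each $U_i$ by $\varsigma_i|U_i|$, with independent uniform signs $\varsigma_i$.

Condition on $\widehat\rho$, and let $j$ maximize $|U_j|$. Interlacing gives $\lambda-1\ge\max_{i\ne j}|\widehat\rho_{ij}|>0$. The eigenvalue equation then yields

$$|U_j|\le\sum_{i\ne j}|U_i| .$$

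Fix $A\ge1$ such that, with probability at least $1/2$, all $h_i$ with $i\ne j$ lie in $[1/A,A]$. In that case the numbers $v_i=|U_i|/(|U_j|h_i)$, $i\ne j$, are each at most $A$ and have sum at least $1/A$.

Start with all signs positive and reverse them one at a time. This finds a choice for which

$$D=\sum_{i\ne j}\varsigma_iv_i\in[1/A,\,3A].$$

That choice, together with $\varsigma_j=-1$, has probability $2^{-N}$, and it gives $L\ge1/|Dh_j-1|$. On any fixed compact subset of $(0,\infty)$, the density of $h_j$ is at least $e^{-Cn}$. Hence

$$\mathbb P_0(L>x)\ge2^{-N}e^{-Cn}/x,\qquad x\ge2 .$$

With (14) and $N=O(n)$, this gives $\log Q\ge-\frac n2\log N-Cn$. ∎

## Appendix C. Proof of Theorem 3.2.

Given $F$, the rows $X_i=F^*\beta_i+\omega_i\mathcal E_i$ are i.i.d., and $\|X_i\|^{-1}$ is integrable because $n\ge2$. Put

$$A(F)=\mathbb E\big[X_iX_i^*/\|X_i\|^2\mid F\big],\qquad d(F)=\mathbb E\big[X_i/\|X_i\|^2\mid F\big].$$

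Given the loadings, $X_i/\omega_i$ has density $z\mapsto e^{\langle y,z\rangle-\|y\|^2/2}$ with respect to the standard Gaussian law, where $y=F^*\beta_i/\omega_i$. So $A$ and $d$ are real analytic in $F$. Expanding the exponential gives, for a scalar $\alpha(F)$,

$$A(F)=\alpha(F)I+\frac{F^*B(0)F}{n+2}+O(\|F\|^3),\qquad d(F)=\frac{F^*g(0)}n+O(\|F\|^2). \tag{15}$$

*The limiting portfolio exists.* Let $\mathcal W$ be the row space of $F$, which almost surely has dimension $K$. By symmetry, $A$ preserves $\mathcal W$ and is scalar on $\mathcal W^\perp$, and $d\in\mathcal W$.

For unit vectors $e\in\mathcal W$ and $e'\in\mathcal W^\perp$, write $\chi=\langle X_i,e\rangle^2$, $\chi'=\langle X_i,e'\rangle^2$, and $\chi''=\|X_i\|^2-\chi-\chi'$. These are independent given $F$ and the loadings, and

$$e^*Ae-e'^*Ae'=\mathbb E\Big[\frac{\chi-\chi'}{\chi+\chi'+\chi''}\;\Big|\;F\Big].$$

The fraction is increasing in $\chi$, and it would have mean zero if $\chi$ had the law of $\chi'$. But $\chi$ is stochastically larger than $\chi'$, strictly so on a set of loadings of positive measure. So the difference is positive, and the top eigenspace of $A$ lies in $\mathcal W$.

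The Gram determinant of $d,Ad,\dots,A^{K-1}d$ is analytic in $F$. To see that it is not identically zero, choose $F_0$ of rank $K$ such that $g(0)$ is a cyclic vector for $B(0)F_0F_0^*$, and apply (15) at $\varepsilon F_0$ with $\varepsilon$ small. Subtracting $\alpha I$ from $A$ does not change the span of these vectors.

Hence $d$ is almost surely cyclic for $A$ on $\mathcal W$. It follows that the top eigenvalue of $A$ is simple, and that its unit eigenvector $V$ can be oriented so that $\langle d,V\rangle>0$.

*Convergence.* By the law of large numbers and the orientation rule, $f_k\to V$ for every $k$. So $\theta\to1$. Since $M\ge5$, the entries of $\Gamma$ are then positive with probability tending to one, and the tensor portfolio is long only.

For the vanilla portfolio, $U_i\propto\langle R_i,\widehat V\rangle$, where $\widehat V\to V$ is the top eigenvector of $N^{-1}\sum R_iR_i^*$.

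For HPCA, let $\lambda_k$ be the top eigenvalue of sector $k$. The span of the top sector eigenvectors is invariant under the HPCA matrix, which acts there as the Gram matrix of the vectors $\sqrt{\lambda_k}f_k$. Its other eigenvalues are the lower sector eigenvalues (Avellaneda (2020)), and these are smaller than $\max_k\lambda_k$. Hence $U_i\propto\langle R_i,f_k\rangle\langle f_k,\widetilde V\rangle$ for $i\in k$, where $\widetilde V\to V$ is the top eigenvector of $\sum\lambda_kf_kf_k^*$.

In both cases the law of large numbers gives

$$L\to L_\infty=\frac{\mathbb E\big[|\langle X_i,V\rangle|/\|X_i\|^2\mid F\big]}{|\langle d,V\rangle|}.$$

*The tail.* Let $u_t$ be a half circle of unit vectors in $\mathbb R^K$, with $u_0$ parallel to $B(0)^{-1/2}g(0)$. Fix a unit vector $e\in\mathbb R^n$, and put $F_t=\varepsilon B(0)^{-1/2}u_te^*$. By (15), for small $\varepsilon$ the top eigenvalue of $A(F_t)$ is simple, with a continuous eigenvector $V_t=e+O(\varepsilon)$. Moreover $\langle d(F_t),V_t\rangle$ has opposite signs at $t=0$ and $t=1$.

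The same holds for the paths $F_t+\Delta$ with $\Delta$ in a small ball, with a common Lipschitz constant in $t$. By Fubini's theorem, for small $\delta$ the set where $|\langle d,V\rangle|<\delta$ has Lebesgue measure at least $\delta/C$ inside a fixed bounded set. On that bounded set, the density of $F$ and the numerator of $L_\infty$ are bounded below. Therefore $\mathbb P(L_\infty>x)\ge1/(Cx)$ for large $x$. ∎
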